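\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\T}{{\sf T}}
\newcommand{\normal}{{\sf N}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\stackrel{\mathcal P}{\to}}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}
\newcommand{\bt}{\bm t}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}\newcommand{\bmu}{\bm\mu}
\newcommand{\bal}{\bm\alpha}\newcommand{\tal}{\tilde{\bm\alpha}}
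\newcommand{\bth}{\bm\theta}\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\ha}{\widehat{\bm a}}\newcommand{\hb}{\widehat{\bm b}}
\newcommand{\bA}{\bm A}\newcommand{\bD}{\bm D}\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}\newcommand{\bJ}{\bm J}
\newcommand{\bK}{\bm K}\newcommand{\bM}{\bm M}\newcommand{\bQ}{\bm Q}
\newcommand{\bU}{\bm U}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bS}{\bm\Sigma}\newcommand{\bGa}{\bm\Gamma}
\newcommand{\Ms}{\bM_{\rm s}}\newcommand{\Mns}{\bM_{\rm ns}}
\newcommand{\Us}{\bU_{\rm s}}
\newcommand{\ths}{\bth_{0,{\rm s}}}\newcommand{\thns}{\bth_{0,{\rm ns}}}
\newcommand{\rs}{r_{\rm s}}\newcommand{\rns}{r_{\rm ns}}

\title{Look-Alike Clustering via Bounded-Dimensional Regression:\\ An Elementary Proof of the Risk Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
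Look-alike clustering anonymizes a training set by giving all members of a cluster the same sensitive features. Javanmard and Mirrokni used the Convex Gaussian Minimax Theorem to find the limiting risk of min-norm regression on such data, when the dimension is proportional to the sample size. We give a short, self-contained proof of their three risk formulas, whose only probabilistic tools are the rotation invariance of the Gaussian law and the inequalities of Markov and Chebyshev. With $k$ clusters, the anonymized features are pure noise outside a subspace of dimension at most $2k+1$. Solving for the coefficients of the noise leaves a quadratic problem on that subspace, to which the law of large numbers applies. The same argument handles arbitrary cluster centers in the overparametrized regime, a case left open in the original analysis. It also identifies the exact nondegeneracy condition that the underparametrized formula requires.
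\end{abstract}

\section{Introduction}
A data holder who wants a model trained on user records may be unwilling to reveal some of the features. In \emph{look-alike clustering}, the users are grouped, and the learner sees the center of each group in place of the sensitive features of its members. The trained model is later applied to records that have not been altered. One would like to know how much accuracy is lost in this way, or gained.

Javanmard and Mirrokni~\cite{JM} answered this question for linear regression with Gaussian mixture features, in the regime where the dimensions are proportional to the sample size. Their main result, Theorems 3.1--3.3 of~\cite{JM}, gives the limiting risk of the min-norm least squares estimator with and without anonymization. A comparison of these limits shows that anonymization can lower the risk. Their proof, the only one we are aware of, adds a ridge penalty and applies the Convex Gaussian Minimax Theorem (CGMT)~\cite{Gor,TOH}. It then reduces the resulting auxiliary problem to finitely many variables, passes to the limit, removes the penalty, and solves the limiting program.

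In this paper we obtain the formulas directly from the definition of the estimator. A non-sensitive direction that is orthogonal to the centers \emph{and to the true parameter} carries Gaussian noise independent of the response. Such directions make up all but boundedly many dimensions of the anonymized design. They form an $n\times m$ Gaussian block $\bG$, which is fitted to whatever residual the remaining directions leave. All possible residuals lie in one subspace of bounded dimension that is independent of $\bG$. On such a subspace the pseudoinverse $\bG^\dagger$ multiplies all lengths by nearly the same factor, and this factor determines the risk.

Several of the ingredients come from earlier work. For isotropic Gaussian features without clusters, Breiman and Freedman~\cite{BF} and Belkin, Hsu and Xu~\cite{BHX} computed the expected risk exactly, treating omitted features as extra noise. The latter paper also proves concentration, using bounds on extreme singular values, and passes between the two regimes by transposing the design, as we do. The idea closest to ours is that pure noise features act as a ridge penalty on the others. It is due to Kobak, Lomond and Sanchez~\cite{KLS}, and underlies the ``junk features'' model of Zhou, Sutherland and Srebro~\cite{ZSS}; see also~\cite{BLLT}. In~\cite{KLS,ZSS} one lets $m\to\infty$ with $n$ fixed, so that $\bG\bG^\T$ is close to a multiple of the identity. This fails when $m$ is proportional to $n$. Our substitute is a classical property of compressed inverse Wishart matrices~\cite[Theorem 3.2.11]{Mui}, which we prove in a few lines. Setting aside the directions on which the response depends is also a familiar step before a Gaussian comparison; see, e.g.,~\cite{ZKSSS}. Finally, descriptions of the min-norm interpolator through an effective ridge penalty are known for centered designs with general covariance~\cite{HMRT,DLM,CM,HX}, and spiked designs are studied in~\cite{LS}. Our proofs do not invoke any of these results.

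\subsection{Summary of contributions}
\begin{itemize}[leftmargin=*]
\item We give one elementary proof for the three risk formulas of~\cite{JM}, restated here as Theorems~\ref{thm:U}--\ref{thm:N}, including the divergence at the interpolation threshold. It uses no Gaussian comparison inequality, limiting spectral law, or bound on the extreme singular values of a large matrix. No limits are interchanged.
\item The three formulas are special cases of Theorem~\ref{thm:main}. In the overparametrized regime, that theorem drops the assumption of~\cite{JM} that the centers are orthogonal, of equal length, and supported on the sensitive features. The centers may even grow with $n$ at any rate.
\item The underparametrized look-alike formula needs a mild nondegeneracy condition that is not stated in~\cite{JM}. In Section~\ref{sec:when} we show that our proof covers every case in which that formula is true.
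\end{itemize}
Section~\ref{sec:overview} outlines the argument, and Appendix~\ref{app} contains all the proofs.

\section{Model}\label{sec:model}
We work in the setting of~\cite{JM}. Write $\|\cdot\|$ for the Euclidean norm and the operator norm, and put $\|\bu\|_{\bA}^2=\bu^\T\bA\bu$ for positive semidefinite $\bA$.

\medskip
\noindent{\bf Gaussian mixture features.} A sample is generated by
\[
\bx=\bmu_\ell+\bz\in\R^d,\qquad y=\langle\bx,\bth_0\rangle+\varepsilon,
\]
where the label $\ell\in[k]$ has law $\bm\pi$, and $\ell$, $\bz\sim\normal(\bm0,\bI)$ and $\varepsilon\sim\normal(0,\sigma^2)$ are independent. Let $\bM=[\bmu_1|\cdots|\bmu_k]$ and $\bD=\operatorname{diag}(\bm\pi)$, and let $\pi_{\min}$ be the smallest nonzero entry of $\bm\pi$.

\medskip
\noindent{\bf Anonymization and the two estimators.} The first $p$ coordinates are sensitive. Let $\bJ$ be the orthogonal projection onto the other $d-p$ coordinates. The anonymized feature vector is
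\[
\bx_L=\bmu_\ell+\bJ\bz .
\]
Given $n$ independent samples, collect the responses in $\by\in\R^n$, and the original and anonymized features in the columns of $\bX,\bX_L\in\R^{d\times n}$. The min-norm estimator and the look-alike estimator are
\[
\hth=(\bX\bX^\T)^\dagger\bX\by,\qquad \hth_L=(\bX_L\bX_L^\T)^\dagger\bX_L\by .
\]
Thus $\hth_L$ is the shortest minimizer of $\|\by-\bX_L^\T\bth\|$. We allow $p=0$, in which case $\hth_L=\hth$.

\begin{assumption}\label{ass:asym}
The quantities $k$, $\bm\pi$ and $\sigma$ are fixed, while $n\to\infty$ with $d/n\to\psi_d$ and $p/n\to\psi_p$. The centers and $\bth_0$ are deterministic and may depend on $n$. We put $\phi=\psi_d-\psi_p\in[0,\infty)$.
\end{assumption}

This assumption is in force throughout. The subscripts s and ns denote the sensitive and non-sensitive rows of a vector or matrix. Let the columns of $\Us$ be an orthonormal basis of $\ran(\Ms)$, and write
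\[
\|\ths\|=\rs,\qquad \|\thns\|=\rns,\qquad \|\Us^\T\ths\|=\sqrt\rho\,\rs,\qquad s^2=\sigma^2+\rs^2 .
\]
Those of $\rs,\rns,\rho$ that appear in a risk formula are taken not to depend on $n$.

\medskip
\noindent{\bf Population losses.} The second moment matrices of $\bx$ and $\bx_L$ are
\begin{equation}\label{eq:Sigma}
\bS=\bI+\bM\bD\bM^\T,\qquad \bS_L=\bJ+\bM\bD\bM^\T,\qquad\text{so that}\quad \bS_L\preceq\bS\preceq\bI+\bS_L .
\end{equation}
Almost surely, $\bx_L$ lies in
\begin{equation}\label{eq:range}
\ran(\bS_L)=\ran(\Ms\bD)\times\R^{d-p}.
\end{equation}
Let $\lambda_n$ be the smallest nonzero eigenvalue of $\bS_L$, with $\lambda_n=\infty$ if $\bS_L=\bm0$.

We have $y=\langle\bx_L,\bth_0\rangle+w$, where $w=\varepsilon+\langle(\bI-\bJ)\bz,\bth_0\rangle\sim\normal(0,s^2)$ is independent of $\bx_L$. Hence the prediction risk and the loss on anonymized data are
\begin{equation}\label{eq:losses}
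\begin{aligned}
\Risk(\bth)&:=\E(y-\langle\bx,\bth\rangle)^2=\sigma^2+\|\bth-\bth_0\|_{\bS}^2,\\
\cL(\bth)&:=\E(y-\langle\bx_L,\bth\rangle)^2=s^2+\|\bth-\bth_0\|_{\bS_L}^2 .
\end{aligned}
\end{equation}

\section{Main results}\label{sec:main}
We first state the three theorems of Javanmard and Mirrokni. At the threshold $\phi=1$ (or $\psi_d=1$ for $\hth$) their formulas have a zero denominator. There we assume $s>0$ (respectively $\sigma>0$), and the assertion is that the risk tends to $+\infty$ in probability.

\begin{theorem}\label{thm:U}{\bf(Look-alike estimator, underparametrized regime)}
Let $\phi\le1$. If $\phi<1$, suppose that all $\pi_\ell>0$ and that $n\lambda_n\to\infty$. Then
\begin{equation}\label{eq:U}
\Risk(\hth_L)\pto\frac{\sigma^2+\rs^2}{1-\phi}-\rho\rs^2 .
\end{equation}
\end{theorem}

The two conditions for $\phi<1$ are not written out in~\cite{JM}. The derivation there treats the Gram matrices of $\Ms$ and $\Mns$ as constants, and with positive priors this keeps $\lambda_n$ bounded away from zero. We return to these conditions in Section~\ref{sec:when}.

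The overparametrized formulas of~\cite{JM} concern the following configuration.

\begin{assumption}\label{ass:simple}
$\Mns=\bm0$ and $\Ms=\mu\Us$, where $\mu$ is a scalar and $\Us\in\R^{p\times k}$ has orthonormal columns.
\end{assumption}

\begin{theorem}\label{thm:O}{\bf(Look-alike estimator, overparametrized regime)}
Let $\phi\ge1$. Under Assumption~\ref{ass:simple},
\[
\Risk(\hth_L)=\sigma^2+(1-\rho)\rs^2+\gamma_0^2+\bal^\T(\bI+\mu^2\bD)\bal+o_P(1),
\]
where
\[
\bal=\Big(\bI+\frac{\mu^2\bD}{\phi-1}\Big)^{-1}\Us^\T\ths,\qquad
\gamma_0^2=\frac{\sigma^2+\rs^2+\mu^2\bal^\T\bD\bal}{\phi-1}+\Big(1-\frac1\phi\Big)\rns^2 .
\]
\end{theorem}

We write $o_P(1)$ because $\bal$ may vary with $n$. When it is fixed, the statement is convergence in probability to a constant. The same applies to the next theorem.

\begin{theorem}\label{thm:N}{\bf(Min-norm estimator on the original features)}
\begin{itemize}
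\item[(a)] If $\psi_d\le1$, then $\Risk(\hth)\pto\sigma^2/(1-\psi_d)$, for arbitrary $\bM$ and $\bth_0$.
\item[(b)] If $\psi_d\ge1$ and Assumption~\ref{ass:simple} holds, then
\[
\Risk(\hth)=\sigma^2+\tilde\gamma_0^2+\tal^\T(\bI+\mu^2\bD)\tal+o_P(1),
\]
where
\begin{align*}
\tal&=\Big(\bI+\frac{\bI+\mu^2\bD}{\psi_d-1}\Big)^{-1}\Us^\T\ths,\\
\tilde\gamma_0^2&=\frac{\sigma^2+\tal^\T(\bI+\mu^2\bD)\tal}{\psi_d-1}+\Big(1-\frac1{\psi_d}\Big)\big((1-\rho)\rs^2+\rns^2\big).
\end{align*}
\end{itemize}
\end{theorem}

\subsection{Extension to arbitrary cluster centers}
The authors of~\cite{JM} expected that Assumption~\ref{ass:simple} could be removed at the price of a harder analysis. Our argument never uses it, so we prove a general statement and obtain the three theorems by substitution. Define
\begin{equation}\label{eq:star}
\kappa=(\phi-1)_+,\qquad c_\phi=\frac{\min(\phi,1)}{|1-\phi|}\in[0,\infty],\qquad
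\bth_*=(\bS_L+\kappa\bI)^\dagger\bS_L\bth_0 .
\end{equation}
The vector $\bth_*$ is the shortest minimizer of the population ridge objective $\cL(\bth)+\kappa\|\bth\|^2$.

\begin{theorem}\label{thm:main}{\bf(Arbitrary centers, all regimes)}
Let $\rs$ be fixed. Suppose that either
\begin{itemize}
\item[(i)] $\phi>1$ and $\|\bth_0\|$ is bounded, or
\item[(ii)] $\phi<1$ and $n\lambda_n\to\infty$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\Risk(\hth_L)=\Risk(\bth_*)+c_\phi\,\cL(\bth_*)+o_P(1).
\end{equation}
If $\phi=1$ and $s>0$, then $\Risk(\hth_L)\pto\infty$.
\end{theorem}

The first term in~\eqref{eq:main} is the risk of the population ridge solution. The second is the cost of fitting the residual of that solution with features that are pure noise.

\section{When does the underparametrized formula hold?}\label{sec:when}
Some condition on the centers is needed in Theorem~\ref{thm:U}.

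\begin{example}
Take $k=1$, $p=d=n$, $\sigma>0$, $\bth_0=\bm0$ and $\bmu_1=\bu/\sqrt n$ for a unit vector $\bu$. Then $\hth_L=(n^{-1/2}\sum_iy_i)\bu$. Its risk has the law of $\sigma^2+(1+1/n)\sigma^2\chi_1^2$, whereas~\eqref{eq:U} predicts $\sigma^2$.
\end{example}

Likewise, a cluster of prior zero has no effect on the data, although its center can change $\rho$. The next result shows that our condition on $\lambda_n$ is mild, and that Theorem~\ref{thm:main} yields~\eqref{eq:U} whenever~\eqref{eq:U} is true. It is not used in the proofs of the theorems.

\begin{propo}\label{pro:sharp}
Let $\phi<1$.
\begin{itemize}
\item[(a)] Suppose that all $\pi_\ell>0$, and let $\omega$ be the smallest nonzero singular value of $\Ms$, with $\omega=\infty$ if $\Ms=\bm0$. Then $1/\lambda_n\le1+(\pi_{\min}^{-1/2}+\|\Mns\|)^2/\omega^2$.
\item[(b)] Let $s>0$. For any priors, \eqref{eq:U} holds if and only if $n\lambda_n\to\infty$ and $\|\bth_0-\bth_*\|^2\to(1-\rho)\rs^2$. The second condition is automatic when all $\pi_\ell>0$.
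\end{itemize}
\end{propo}

In the remaining case $s=0$, our proof gives~\eqref{eq:U} with no condition; see Step 4 in Appendix~\ref{app:main}.

\section{Overview of proof techniques}\label{sec:overview}
Let $N$ be the space of non-sensitive directions orthogonal to $\bth_0$ and to all the centers. Let $F$ be its orthogonal complement in $\ran(\bS_L)$, and let $\bG$ be the block of the design along $N$. Denote the component of $\hth_L$ in $F$ by $\ha$, and put $\be(\ba)=\by-\bX_L^\T\ba$. Solving for the component in $N$ gives the exact identity
\[
\Risk(\hth_L)=\Risk(\ha)+\|\bG^\dagger\be(\ha)\|^2 .
\]
Because $\dim F\le2k+1$, the law of large numbers for matrices of bounded size gives
\[
\|\bG^\dagger\be(\ba)\|^2\approx c_\phi\,\frac{\|\be(\ba)\|^2}{n}\approx c_\phi\,\cL(\ba)
\]
for all $\ba\in F$ at once. It remains to locate $\ha$. For $\phi>1$ it minimizes $\|\ba\|^2+\|\bG^\dagger\be(\ba)\|^2\approx\|\ba\|^2+\cL(\ba)/\kappa$. For $\phi<1$ it is an ordinary least squares estimator with boundedly many parameters. In both cases it is close to $\bth_*$.

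The displayed identity does the work of the CGMT and of the scalarization in~\cite{JM}, and the limiting program is replaced by the minimization of one quadratic. All our errors are relative to $\cL(\ba)$. For this reason we need no restriction to a compact set and no upper bound on the centers.

\begin{thebibliography}{ZKSSS22}\small
\bibitem[BF83]{BF} L. Breiman and D. Freedman, \emph{How many variables should be entered in a regression equation?}, J. Amer. Statist. Assoc. 78 (1983).
\bibitem[BHX20]{BHX} M. Belkin, D. Hsu, and J. Xu, \emph{Two models of double descent for weak features}, SIAM J. Math. Data Sci. 2 (2020); arXiv:1903.07571.
\bibitem[BLLT20]{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, \emph{Benign overfitting in linear regression}, Proc. Natl. Acad. Sci. USA 117 (2020).
\bibitem[CM22]{CM} C. Cheng and A. Montanari, \emph{Dimension free ridge regression}, arXiv:2210.08571.
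\bibitem[DLM19]{DLM} M. Derezi\'nski, F. Liang, and M. W. Mahoney, \emph{Exact expressions for double descent and implicit regularization via surrogate random design}, arXiv:1912.04533.
\bibitem[Gor88]{Gor} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, Springer, 1988.
\bibitem[HMRT22]{HMRT} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, \emph{Surprises in high-dimensional ridgeless least squares interpolation}, Ann. Statist. 50 (2022); arXiv:1903.08560.
\bibitem[HX23]{HX} Q. Han and X. Xu, \emph{The distribution of ridgeless least squares interpolators}, arXiv:2307.02044.
\bibitem[JM23]{JM} A. Javanmard and V. Mirrokni, \emph{Anonymous learning via look-alike clustering: a precise analysis of model generalization}, NeurIPS 2023; arXiv:2310.04015. Theorem numbers refer to the arXiv version.
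\bibitem[KLS20]{KLS} D. Kobak, J. Lomond, and B. Sanchez, \emph{The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization}, J. Mach. Learn. Res. 21 (2020).
\bibitem[LS25]{LS} J. Li and R. Sonthalia, \emph{Risk phase transitions in spiked regression: alignment driven benign and catastrophic overfitting}, arXiv:2510.01414.
\bibitem[Mui82]{Mui} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem[TOH15]{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT 2015.
\bibitem[ZKSSS22]{ZKSSS} L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro, \emph{A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models}, NeurIPS 2022.
\bibitem[ZSS20]{ZSS} L. Zhou, D. J. Sutherland, and N. Srebro, \emph{On uniform convergence and low-norm interpolation learning}, NeurIPS 2020; arXiv:2006.05942.
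\end{thebibliography}

\appendix
\section{Proof of theorems and technical lemmas}\label{app}
A matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\normal(0,1)$. An $o_P$ or $O_P$ bound is \emph{uniform} in a parameter if it holds for the supremum of the absolute error over that parameter. We ignore events of probability zero.

\subsection{Two laws of large numbers}

\begin{lemma}\label{lem:lln}
Let $F\subset\R^d$ be a deterministic subspace of bounded dimension. Uniformly in $t\in\R$ and $\ba\in F$,
\[
\tfrac1n\|t\by-\bX_L^\T\ba\|^2=(1+o_P(1))\,\E(ty-\langle\bx_L,\ba\rangle)^2 .
\]
\end{lemma}

\begin{proof}
The variables $h=ty-\langle\bx_L,\ba\rangle$ form a subspace of $L^2$ of bounded dimension. Each is Gaussian given the label $\ell$, so
\[
\E h^4\le3\,\E\big(\E[h^2\mid\ell]^2\big)\le3(\E h^2)^2/\pi_{\min}.
\]
Take an orthonormal basis $(h_j)$ of this subspace. By Cauchy--Schwarz, each product $h_jh_{j'}$ has variance at most $3/\pi_{\min}$. By Chebyshev's inequality, the matrix of sample means of these products is $\bI+O_P(n^{-1/2})$. This gives the claim.
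\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\bG\in\R^{n\times m}$ be standard Gaussian with $m/n\to\phi$, and put $\bQ=\bI-\bG\bG^\dagger$. Let $V\subset\R^n$ be a random subspace independent of $\bG$, of dimension at most a constant $q$. Then, uniformly over nonzero $\bv\in V$,
\[
\frac{n\|\bG^\dagger\bv\|^2}{\|\bv\|^2}\pto c_\phi,\qquad \frac{\|\bQ\bv\|^2}{\|\bv\|^2}\pto(1-\phi)_+ .
\]
For $\phi=1$, the first statement means that the infimum tends to infinity in probability.
\end{lemma}

\begin{proof}
If $\bH$ is standard Gaussian with $\nu=O(n)$ rows and at most $q$ columns, then each entry of $\bH^\T\bH$ has variance at most $2\nu$. Hence
\begin{equation}\label{eq:cheb}
\bH^\T\bH=\nu\bI+O_P(\sqrt n).
\end{equation}
By rotation invariance, the laws of the suprema and infima in the lemma depend on $V$ only through its dimension. We may therefore choose $V$ as we like, and we may enlarge it to dimension $q$. We treat the indices with $m\ge n$ and with $m<n$ separately. The case $m=0$ is trivial.

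\medskip
\noindent{\bf Wide matrices.} Let $\bA$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2=O(n)$. We claim that, uniformly over nonzero $\bv$ in an independent subspace of dimension $j\le q$,
\begin{equation}\label{eq:wide}
0<\frac{\|\bv\|^2}{\|\bA^\dagger\bv\|^2}=n_2-n_1+O_P(\sqrt n).
\end{equation}
After a rotation, the subspace consists of the vectors $\bv=(\bu,\bm0)$ with $\bu\in\R^j$. Now $\bA^\dagger\bv$ is the shortest solution of $\bA\bb=\bv$. The last $n_1-j$ equations confine $\bb$ to a subspace of dimension $\nu=n_2-n_1+j$, which is independent of the first $j$ rows of $\bA$. In an orthonormal basis of that subspace, the first $j$ equations read $\bH^\T\bb'=\bu$ with $\bH\in\R^{\nu\times j}$ standard Gaussian. Therefore
\[
\|\bA^\dagger\bv\|^2=\bu^\T(\bH^\T\bH)^{-1}\bu .
\]
The ratio in~\eqref{eq:wide} thus lies between the extreme eigenvalues of the $j\times j$ matrix $\bH^\T\bH$, and~\eqref{eq:cheb} proves the claim. Taking $\bA=\bG$ proves the lemma for $m\ge n$, where $\bQ=\bm0$.

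\medskip
\noindent{\bf Tall matrices.} Let $m<n$. Take $V=\ran(\bGa)$, where $\bGa\in\R^{n\times q}$ is standard Gaussian and independent of $\bG$. The columns of $\bW=\bG(\bG^\T\bG)^{-1/2}$ are an orthonormal basis of $\ran(\bG)$. So $\bGa'=\bW^\T\bGa\in\R^{m\times q}$ is standard Gaussian and independent of $\bG$. For $\bv=\bGa\bt$ with $\|\bt\|=1$, put $\bv'=\bW^\T\bv=\bGa'\bt$. By~\eqref{eq:cheb}, uniformly in $\bt$,
\[
\|\bv\|^2=n+O_P(\sqrt n),\qquad \|\bv'\|^2=m+O_P(\sqrt n).
\]
Since $\|\bQ\bv\|^2=\|\bv\|^2-\|\bv'\|^2$, the second limit follows. For the first, note that $\bG^\dagger=(\bG^\T\bG)^{-1/2}\bW^\T$, and apply~\eqref{eq:wide} to $\bA=\bG^\T$ and the subspace $\ran(\bGa')$:
\[
\|\bG^\dagger\bv\|^2=(\bv')^\T(\bG^\T\bG)^{-1}\bv'=\|(\bG^\T)^\dagger\bv'\|^2=\frac{m+O_P(\sqrt n)}{n-m+O_P(\sqrt n)} .
\]
The denominator is positive, so this tends to $c_\phi$ for every $\phi\in[0,1]$.
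\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent{\bf Step 1: separating the noise features.} Let
\[
N=\{\bb\in\ran(\bJ):\ \bM^\T\bb=\bm0,\ \langle\bth_0,\bb\rangle=0\},\qquad F=\ran(\bS_L)\cap N^\perp .
\]
Both $\bS$ and $\bS_L$ act as the identity on $N$, and $\bth_0\perp N$. It follows that $\ran(\bS_L)=F\oplus N$, that $\bth_*\in F$, and that
\begin{equation}\label{eq:pyth}
\Risk(\ba+\bb)=\Risk(\ba)+\|\bb\|^2\qquad(\ba\in F,\ \bb\in N).
\end{equation}
The dimension $m$ of $N$ lies between $d-p-k-1$ and $d-p$. So $m/n\to\phi$, and $\dim F\le2k+1$ by~\eqref{eq:range}.

Identify $N$ isometrically with $\R^m$, and let $\bG\in\R^{n\times m}$ be the restriction of $\bX_L^\T$ to $N$. For $\bb\in N$ we have $\langle\bx_L,\bb\rangle=\langle\bz,\bb\rangle$, so $\bG$ is standard Gaussian. For $\ba\in F$, the variables $y$ and $\langle\bx_L,\ba\rangle$ involve $\bz$ only through $\langle\bz,\bth_0\rangle$ and $\langle\bz,\bJ\ba\rangle$. Both $\bth_0$ and $\bJ\ba$ are orthogonal to $N$. Hence $\bG$ is independent of
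\[
V=\{t\by-\bX_L^\T\ba:\ t\in\R,\ \ba\in F\},\qquad \dim V\le2k+2 .
\]

\medskip
\noindent{\bf Step 2: eliminating their coefficients.} Since $\hth_L\in\ran(\bX_L)\subset F\oplus N$, we can write $\hth_L=\ha+\hb$ with $\ha\in F$ and $\hb\in N$. Put $\be(\ba)=\by-\bX_L^\T\ba$. By the definition of $\hth_L$, the vector $\hb$ is the shortest minimizer of $\|\be(\ha)-\bG\bb\|$. Thus $\hb=\bG^\dagger\be(\ha)$, and~\eqref{eq:pyth} gives
\begin{equation}\label{eq:exact}
\Risk(\hth_L)=\Risk(\ha)+\|\bG^\dagger\be(\ha)\|^2 .
\end{equation}
If $\phi=1$ and $s>0$, then $\|\be(\ha)\|^2/n\ge(1-o_P(1))s^2$ by Lemma~\ref{lem:lln}. By Lemma~\ref{lem:gauss}, the last term of~\eqref{eq:exact} tends to infinity, as claimed.

From now on $\phi\ne1$. The two lemmas give, uniformly in $\ba\in F$,
\begin{equation}\label{eq:key}
\|\bG^\dagger\be(\ba)\|^2=(c_\phi+o_P(1))\,\cL(\ba).
\end{equation}
So $\Risk(\hth_L)=\Risk(\ha)+(c_\phi+o_P(1))\cL(\ha)$. In view of~\eqref{eq:losses} and $\bS_L\preceq\bS$, formula~\eqref{eq:main} follows once we show that
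\begin{equation}\label{eq:goal}
\|\bth_*-\bth_0\|_{\bS}=O(1)\qquad\text{and}\qquad\|\ha-\bth_*\|_{\bS}=o_P(1).
\end{equation}

\medskip
\noindent{\bf Step 3: the case $\phi>1$.} The quadratic $f(\bth)=\cL(\bth)+\kappa\|\bth\|^2$ is minimized at $\bth_*$, and
\[
f(\bth_*)\le f(\bth_0)=s^2+\kappa\|\bth_0\|^2=O(1).
\]
By~\eqref{eq:Sigma}, for every $\bth$,
\begin{equation}\label{eq:convex}
f(\bth)-f(\bth_*)=\|\bth-\bth_*\|^2_{\bS_L+\kappa\bI}\ge\min(1,\kappa)\,\|\bth-\bth_*\|_{\bS}^2 .
\end{equation}
Taking $\bth=\bth_0$ gives the first part of~\eqref{eq:goal}.

For large $n$ the matrix $\bG$ is onto. Every $\ba\in F$ can then be completed to an interpolator $\ba+\bb$, and the shortest choice is $\bb=\bG^\dagger\be(\ba)$. So $\ha$ minimizes $\kappa\|\ba\|^2+\kappa\|\bG^\dagger\be(\ba)\|^2$ over $F$. Since $\kappa c_\phi=1$, this function is $(1+o_P(1))f(\ba)$ uniformly, by~\eqref{eq:key}. Comparing $\ha$ with $\bth_*\in F$ gives $f(\ha)\le(1+o_P(1))f(\bth_*)$. Now~\eqref{eq:convex} with $\bth=\ha$ gives the second part of~\eqref{eq:goal}.

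\medskip
\noindent{\bf Step 4: the case $\phi<1$.} Here $\bth_0-\bth_*$ is the projection of $\bth_0$ onto $\ker\bS_L$. This kernel lies within the sensitive coordinates, and $\bS$ is the identity on it. Hence
\begin{equation}\label{eq:under}
\|\bth_0-\bth_*\|_{\bS}=\|\bth_0-\bth_*\|\le\rs,\qquad \cL(\bth_*)=s^2,\qquad \by=\bX_L^\T\bth_*+\bw,
\end{equation}
where $\bw\sim\normal(\bm0,s^2\bI)$ is independent of $\bX_L$. This gives the first part of~\eqref{eq:goal}.

Minimizing the training error first over $\bb$ shows that $\ha$ minimizes $\|\bQ\be(\ba)\|=\|\bQ\bw-\bQ\bX_L^\T(\ba-\bth_*)\|$ over $F$. So $\bQ\bX_L^\T(\ha-\bth_*)$ is the orthogonal projection of $\bw$ onto the space $\bQ\bX_L^\T F$. This space is determined by $\bX_L$ and has dimension at most $2k+1$, so
\[
\E\|\bQ\bX_L^\T(\ha-\bth_*)\|^2\le(2k+1)s^2 .
\]
On the other hand, the two lemmas (with $t=0$) give, uniformly in $\ba\in F$,
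\begin{equation}\label{eq:Q}
\|\bQ\bX_L^\T\ba\|^2=(1-\phi+o_P(1))\,n\,\|\ba\|_{\bS_L}^2 .
\end{equation}
By Markov's inequality, $\|\ha-\bth_*\|^2_{\bS_L}=O_P(1/n)$. Since $\ha-\bth_*\in\ran(\bS_L)$, it follows from~\eqref{eq:Sigma} that
\[
\|\ha-\bth_*\|_{\bS}^2\le(1+1/\lambda_n)\,\|\ha-\bth_*\|^2_{\bS_L}=o_P(1).
\]
(If $s=0$, then~\eqref{eq:Q} forces $\ha=\bth_*$ with probability tending to one, whatever $\lambda_n$ is.) This proves~\eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Theorems~\ref{thm:U}, \ref{thm:O} and~\ref{thm:N}}
The threshold cases are the last assertion of Theorem~\ref{thm:main}. In the other cases we evaluate~\eqref{eq:main}. When $\kappa>0$ we use
\begin{equation}\label{eq:bias}
\bth_0-\bth_*=(\bI+\bS_L/\kappa)^{-1}\bth_0,\qquad
\Big(1+\frac1\kappa\Big)\Big(\frac{\kappa}{\kappa+1}\Big)^2=1-\frac1{\kappa+1}.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:U}}
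With positive priors, \eqref{eq:range} gives $\|\bth_0-\bth_*\|^2=(1-\rho)\rs^2$. By~\eqref{eq:under},
\[
\Risk(\bth_*)+c_\phi\cL(\bth_*)=s^2-\rho\rs^2+\frac{\phi}{1-\phi}s^2=\frac{s^2}{1-\phi}-\rho\rs^2 ,
\]
which is~\eqref{eq:U}. \qed

\subsubsection{Proof of Theorem~\ref{thm:O}}
Here $\kappa=\phi-1$, and $\bS_L$ is block diagonal with blocks $\mu^2\Us\bD\Us^\T$ and $\bI$. By~\eqref{eq:bias}, the sensitive part of $\bth_0-\bth_*$ is $\Us\bal+(\bI-\Us\Us^\T)\ths$, and its non-sensitive part is $(\kappa/\phi)\thns$. Therefore
\begin{align*}
\Risk(\bth_*)&=\sigma^2+(1-\rho)\rs^2+\bal^\T(\bI+\mu^2\bD)\bal+(\kappa/\phi)^2\rns^2,\\
\cL(\bth_*)&=\sigma^2+\rs^2+\mu^2\bal^\T\bD\bal+(\kappa/\phi)^2\rns^2 .
\end{align*}
Add $1/\kappa$ times the second line to the first. By~\eqref{eq:bias} the coefficient of $\rns^2$ is $1-1/\phi$, and we obtain the stated formula. \qed

\subsubsection{Proof of Theorem~\ref{thm:N}}
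As in~\cite{JM}, we regard $\hth$ as the look-alike estimator for an empty set of sensitive features. Theorem~\ref{thm:main} then applies with $\bJ=\bI$, $\bS_L=\bS$, $\cL=\Risk$, $\phi=\psi_d$ and $\lambda_n\ge1$. It gives
\[
\Risk(\hth)=(1+c_{\psi_d})\Risk(\bth_*)+o_P(1).
\]
If $\psi_d<1$, then $\bth_*=\bth_0$, which proves (a).

If $\psi_d>1$, let $\kappa=\psi_d-1$, and let $\bU\in\R^{d\times k}$ be $\Us$ padded with zero rows. Then $\bS=\bI+\mu^2\bU\bD\bU^\T$, so $\bth_0-\bth_*=\bU\tal+(\kappa/\psi_d)(\bI-\bU\bU^\T)\bth_0$ and
\[
\Risk(\bth_*)=\sigma^2+\tal^\T(\bI+\mu^2\bD)\tal+(\kappa/\psi_d)^2\big((1-\rho)\rs^2+\rns^2\big).
\]
Multiplying by $1+1/\kappa$ and using~\eqref{eq:bias} proves (b). \qed

\subsection{Proof of Proposition~\ref{pro:sharp}}
(a) Let $\bu\in\ran(\bS_L)$ have $\|\bu\|_{\bS_L}=1$. Then $\|\bu_{\rm ns}\|\le1$ and $\|\bM^\T\bu\|\le\pi_{\min}^{-1/2}$. Since $\bu_{\rm s}\in\ran(\Ms)$,
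\[
\|\bu_{\rm s}\|\le\|\Ms^\T\bu_{\rm s}\|/\omega\le(\pi_{\min}^{-1/2}+\|\Mns\|)/\omega .
\]
The claim follows because $1/\lambda_n$ is the largest value of $\|\bu\|^2$ over such $\bu$.

\medskip
\noindent(b) By~\eqref{eq:range}, the number $\Delta_n=\|\bth_0-\bth_*\|^2-(1-\rho)\rs^2$ is nonnegative, and it is zero for positive priors. Let $R$ be the right side of~\eqref{eq:U}. By~\eqref{eq:under}, $\Risk(\bth_*)+c_\phi\cL(\bth_*)=R+\Delta_n$. So the two conditions are sufficient, by Theorem~\ref{thm:main}.

For necessity, note that \eqref{eq:exact}, \eqref{eq:key}, \eqref{eq:under} and~\eqref{eq:Q} were proved without any condition on $\lambda_n$. We have $\bS\succeq\bI$, $\cL\ge s^2$ and $\ha-\bth_*\perp\bth_0-\bth_*$. Hence
\[
\Risk(\hth_L)\ge R+\Delta_n+\|\ha-\bth_*\|^2-o_P(1).
\]
Thus~\eqref{eq:U} forces $\Delta_n\to0$ and $\|\ha-\bth_*\|\pto0$.

Suppose that $n\lambda_n\le C$ along a subsequence. Eventually $\lambda_n<1$ there, so $\bS_L$ has a unit eigenvector $\bu\in F$ with eigenvalue $\lambda_n$. Let $\bK$ be the symmetric operator on $F$ with $\langle\ba,\bK\ba\rangle=\|\bQ\bX_L^\T\ba\|^2$. By~\eqref{eq:Q}, with probability tending to one, $\bK$ is invertible and $\langle\bu,\bK\bu\rangle\le2C$. This event is determined by $\bX_L$. On it, the least squares description in Step 4 shows that $\ha-\bth_*$ has law $\normal(\bm0,s^2\bK^{-1})$ given $\bX_L$. So $\langle\bu,\ha-\bth_*\rangle$ is conditionally Gaussian, with variance
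\[
s^2\langle\bu,\bK^{-1}\bu\rangle\ge\frac{s^2}{\langle\bu,\bK\bu\rangle}\ge\frac{s^2}{2C}.
\]
This contradicts $\|\ha-\bth_*\|\pto0$. \qed

\end{document}
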